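# The number of multidimensional dual-feasible functions needed for a given worst-case ratio in vector packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast lower bounds for the $m$-dimensional vector packing problem are obtained by fixing a family of dual-feasible functions and applying its best member to the instance. We study how many bits are needed to index a family whose bound is always within a factor $\rho$ of the column generation bound. The dimension $m\ge2$ and the factor $\rho$ are fixed, the sizes are integers, and the bin capacity $W$ tends to infinity.

For $k-1<\rho<k$, where $k\ge2$ is an integer with $k(k-1)\le m$, we prove that the answer is $W^{\lfloor m/\binom k2\rfloor-1}$ up to a polylogarithmic factor. Consequently, for every non-integer $\alpha>0$, the best factor achievable with $W^\alpha$ bits converges to an explicit integer. We also bound the number of bits for larger factors. A number of functions independent of $W$ suffices for $\rho>m+1/2$, but not for $\rho<m+1/2$. In two dimensions, every factor strictly between 1 and 2 takes $\Theta(W)$ bits. The results are unconditional. They concern the size of a family, and not the time needed to select its best member.

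*Keywords:* Dual-feasible functions; Vector packing problem; Worst-case analysis; Judicious partitions

## 1. Introduction

In the $m$-dimensional vector packing problem ($m$D-VPP), each item consumes $m$ resources, and the items must be distributed among as few bins as possible without exceeding any capacity (Garey et al., 1976). The linear relaxation of the column generation model gives a strong lower bound $z_{CG}$, but it is expensive to compute (Caprara and Toth, 2001).

For $m=1$, dual-feasible functions are a cheap substitute. Fekete and Schepers (2001) showed that a simple family of them has asymptotic worst-case performance $3/4$. For general $m$, the best of the $m$ one-dimensional column generation bounds is at least $z_{CG}/m$. This follows by assigning each item to its largest coordinate, as in Fernandez de la Vega and Lueker (1981).

To improve on such coordinatewise bounds, Alves et al. (2014) introduced vector packing dual-feasible functions (VP-DFFs). They proved that on each instance some VP-DFF attains $z_{CG}$, and they designed parametric families that come close to $z_{CG}$ on benchmarks. Their work raises a basic question: how close to $z_{CG}$ can a family of a given size be guaranteed to come?

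Several earlier results bear on this question. Bansal et al. (2016) showed that rounding the items to a constant number of types cannot give a ratio better than $m$. Cormode and Veselý (2019) obtained the ratio $m+\varepsilon$ from a small summary of the instance. Faenza and Sanità (2015) proved that approximating a 0–1 knapsack polytope closely may require superpolynomially many inequalities. The running time needed to approximate the pricing problem, which is a different measure, was studied by Bringmann et al. (2026).

The closest work is that of Doron-Arad et al. (2024) on the $m$-dimensional knapsack problem. They round both the sizes and the residual capacities geometrically, and show that this loses a factor $O(\sqrt m)$. We use their grid, and the order $\sqrt m$ at one point of our trade-off is anticipated by their result. To our knowledge, the trade-off itself and its exact thresholds are new.

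In this paper, we answer the question for every fixed $m\ge2$ and large integer capacity $W$. Let $B(\rho,W)$ be the binary logarithm of the size of a smallest family of VP-DFFs that yields at least $z_{CG}/\rho$ on every instance of capacity $W$. Table 1 summarizes the results.

**Table 1.** Bits needed for the ratio $\rho$, for fixed $m$ and $\rho$. Here $k\ge2$ is an integer, $D=\lfloor m/\binom k2\rfloor$ and $L=\log_2W$.

| Range of $\rho$ | $B(\rho,W)$ | Reference |
|---|---|---|
| $k-1<\rho<k$, with $k(k-1)\le m$ | $\Omega(W^{D-1})$ and $O(W^{D-1}L^{m-D})$ | Theorem 1 |
| $k-1<\rho<k$, with $k\le m<k(k-1)$ | between two explicit powers of $L$ | Theorem 2 |
| $m<\rho<m+1/2$ | $\Theta(\log L)$ | Theorem 3 |
| $\rho>m+1/2$ | $O(1)$ | Theorem 3 |

The first line is the main result. It shows that the exponent of $W$ changes only when $\rho$ crosses an integer. For $m=12$, for example, ratios just below 2, 3 and 4 take about $W^{11}$, $W^3$ and $W$ bits, while any ratio above 4 takes only polylogarithmically many.

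For $m=2$, no family indexed by $o(W)$ bits has a fixed ratio below the value 2 of the coordinatewise bound. This applies to all the procedures of Alves et al. (2014) taken together, when their parameters are stored with $O(\log W)$ bits each. In high dimension, by contrast, polylogarithmically many bits reduce the ratio from $m$ to $\sqrt m+O(1)$.

Sections 2 and 3 fix the notation. In Section 4, we construct a new class of VP-DFFs and reduce its analysis to partitioning a multigraph with $m$ edges. Section 5 describes instances that are hard for all small families. The two sides are combined in Section 6, and Section 7 lists what remains open.

## 2. The vector packing problem

### 2.1. Definition and notation

Bins are normalized to $\mathbf w=(1,\dots,1)^\top\in\mathbb R^m$, with $m\ge2$. Vectors are compared componentwise, and $\|\cdot\|$ is the maximum norm. An *item* is a nonzero vector of $[0,1]^m$. A *pattern* is a finite sequence of vectors of $[0,1]^m$, with repetitions allowed, whose sum is at most $\mathbf w$. An *instance* consists of items $\mathbf l_1,\dots,\mathbf l_n$ with positive integer demands $b_1,\dots,b_n$.

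Let $X_W$ be the set of items whose coordinates are multiples of $1/W$. It represents integer data with capacity $W$ in each dimension. We write $L:=\log_2W$ and $[k]:=\{1,\dots,k\}$. Asymptotic notation refers to $W\to\infty$, and hidden constants may depend on $m$ and $\rho$.

### 2.2. The column generation bound

By linear programming duality,
$$z_{CG}=\max\Big\{\sum_i b_i\pi_i:\ \boldsymbol\pi\ge0,\ \ \sum_i a_i\pi_i\le1\ \text{ for all }\mathbf a\in\mathbb N^n\text{ with }\sum_i a_i\mathbf l_i\le\mathbf w\Big\}.\tag{1}$$

## 3. Families of vector packing dual-feasible functions

**Definition 1** (Alves et al., 2014). A *VP-DFF* is a function $f:[0,1]^m\to[0,1]$ whose values sum to at most 1 on every pattern. Its bound on an instance is $z[f]:=\sum_i b_if(\mathbf l_i)$.

By (1), $z[f]\le z_{CG}$. Conversely, if $\boldsymbol\pi$ is optimal in (1), then
$$f(\mathbf x):=\max\Big\{\sum_i a_i\pi_i:\ \mathbf a\in\mathbb N^n,\ \sum_i a_i\mathbf l_i\le\mathbf x\Big\}\tag{2}$$
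is superadditive, with $f(\mathbf w)\le1$ and $f(\mathbf l_i)\ge\pi_i$. Hence $z_{CG}$ is always attained by a superadditive VP-DFF. Such a function is also non-decreasing.

**Definition 2.** A family $\mathcal F$ of VP-DFFs has *ratio* $\rho$ on a set $X$ of items if $\sup_{f\in\mathcal F}z[f]\ge z_{CG}/\rho$ for every instance with items in $X$. We denote by $B(\rho,W)$ the minimum of $\log_2|\mathcal F|$ over the families with ratio $\rho$ on $X_W$.

The family may depend on $W$, and its member may be chosen in any way after the instance is known. The definition has two other readings.

- For fixed $W$, rounding up a basic solution gives a packing with at most $z_{CG}+|X_W|$ bins. Since demands can be scaled, ratio $\rho$ is the same as asymptotic worst-case performance at least $1/\rho$ with respect to the integer optimum.
- Let $P_W\subset\mathbb R^{X_W}$ be the convex hull of the multiplicity vectors of patterns, that is, the integer hull of the $m$-row master knapsack problem. Then $z_{CG}$ is the gauge of $P_W$. Hence $2^{B(\rho,W)}$ is the least number of valid packing inequalities that, together with nonnegativity, define a subset of $\rho P_W$.

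## 4. A new class of VP-DFFs

Throughout this section, $1/\delta\ge2$ is a fixed integer, and
$$Q:=m/\delta,\qquad \eta:=\delta/(2Q^2).$$
An item $\mathbf x$ is *large* if $\|\mathbf x\|\ge\delta$, and *small* otherwise. A pattern contains at most $Q$ large items.

### 4.1. Reduction to large items

The next lemma removes the small items by bundling copies of them. It uses the standard rounding of a basic solution (Frieze and Clarke, 1984).

**Lemma 1.** *Let $X$ be $X_W$ or the set of all items. Let $\mathcal G$ be a finite set of nonnegative functions on the large items of $X$ such that:*

1. *for every superadditive VP-DFF $f$, some $g\in\mathcal G$ satisfies $g\ge f$ on these items;*
2. *every $g\in\mathcal G$ sums to at most $K$ on every pattern of large items of $X$.*

*Then some family of at most $|\mathcal G|$ VP-DFFs has ratio $K+4m\delta$ on $X$.*

**Proof.** We first extend each $g$ to the small items, and then bound its sum on a pattern.

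Every VP-DFF satisfies $f(\mathbf x)\le1/\lfloor1/\|\mathbf x\|\rfloor\le2\|\mathbf x\|$. We may therefore replace $g(\mathbf x)$ by $\min\{g(\mathbf x),2\|\mathbf x\|\}$. For $\mathbf x\in X$, put
$$\mu(\mathbf x):=\lceil\delta/\|\mathbf x\|\rceil,\qquad \hat g(\mathbf x):=g(\mu(\mathbf x)\mathbf x)/\mu(\mathbf x),$$
and let $\hat g:=0$ outside $X$. For large items, $\mu=1$. For small ones, $\mu(\mathbf x)\mathbf x$ is a large item of $X$ with norm below $2\delta$. If $f$ is superadditive and $g\ge f$ on the large items, then $\hat g\ge f$ on $X$.

Consider a pattern in $X$ with small items $\mathbf x_i$, $i\in I$, and let $\mathbf y_i:=\mu(\mathbf x_i)\mathbf x_i$. The linear program
$$\max\Big\{\sum_{i\in I}\lambda_ig(\mathbf y_i):\ \sum_{i\in I}\lambda_i\mathbf y_i\le\sum_{i\in I}\mathbf x_i,\ \ 0\le\lambda_i\le1\Big\}$$
has the feasible solution $\lambda_i=1/\mu(\mathbf x_i)$, of value $\sum_{i\in I}\hat g(\mathbf x_i)$. An optimal vertex has at most $m$ fractional components, and each contributes at most $4\delta$. The $\mathbf y_i$ with $\lambda_i=1$, together with the original large items, form a pattern of large items. Hence $\hat g$ sums to at most $K+4m\delta$ on the original pattern.

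The functions $\hat g/(K+4m\delta)$ are therefore VP-DFFs. Applying condition 1 to the function (2) gives the ratio. □

### 4.2. Partial roundings

We round a number $\xi\in[0,1]$ upwards to one of two grids, both containing $0$, $1/2$ and $1$.

- The *uniform grid* consists of the multiples of $\eta$. Rounding adds at most $\eta$.
- The *geometric grid*, taken from Doron-Arad et al. (2024), consists of $0$, $1$ and the numbers $\frac12(1+\eta)^{-j}$ and $1-\frac12(1+\eta)^{-j}$ for integers $j\ge0$. Rounding adds at most $\eta\min\{\xi,1-\xi\}$. The multiples of $1/W$ are mapped to $O(L)$ values.

For disjoint $S,T\subseteq[m]$, let $R_{S,T}(\mathbf x)$ be the vector obtained by keeping the coordinates in $S$, rounding those in $T$ to the geometric grid, and rounding the others to the uniform grid.

Let $\mathbf x_1,\dots,\mathbf x_N$ be a pattern of large items with $N\ge2$. A group $G\subseteq[N]$ is *$(S,T)$-safe* if the vectors $R_{S,T}(\mathbf x_i)$, $i\in G$, still form a pattern. Singletons are always safe.

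For each coordinate $c$, let $u(c)$ and $v(c)$ be the indices of the largest and the second largest item in that coordinate, with ties broken arbitrarily. The *digraph of the pattern* has vertex set $[N]$ and, for each $c\in[m]$, an arc $c$ with tail $u(c)$ and head $v(c)$. It has $m$ arcs and no loops.

**Lemma 2.** *A group $G$ is $(S,T)$-safe if every coordinate $c$ satisfies one of the following conditions:*

*(a) $c\in S$;*

*(b) $u(c)\notin G$;*

*(c) $v(c)\notin G$, and either $c\in T$ or $x_{u(c),c}\le1-\delta$.*

**Proof.** We check each coordinate separately. In case (a), nothing is rounded.

In case (b), item $u(c)$ carries at least a fraction $1/Q$ of the load of the pattern. The load of $G$ is thus at most $1-1/Q$, and rounding adds at most $Q\eta\le1/Q$.

In case (c), put $s:=1-x_{u(c),c}$. The items other than $u(c)$ have a load $\sigma\le s$, of which $v(c)$ carries at least $\sigma/Q$. The load of $G$ is thus at most
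$$1-s+(1-1/Q)\sigma\le1-s/Q.$$
If $c\in T$, rounding adds at most $\eta s+\eta\sigma\le s/Q$. If $s\ge\delta$, it adds at most $Q\eta\le\delta/Q\le s/Q$. □

### 4.3. The functions and their number

Let $\mathcal S$ be a nonempty set of pairs $(S,T)$. For a superadditive VP-DFF $f$, put $\bar f:=\eta\lceil f/\eta\rceil$ and
$$g_f(\mathbf x):=\min_{(S,T)\in\mathcal S}\bar f\big(R_{S,T}(\mathbf x)\big).\tag{3}$$
Our class consists of the functions (3), extended and scaled by Lemma 1. Because of the minimum, each group of a pattern can use the rounding that suits it.

An *$\mathcal S$-partition* of a pattern is a partition into groups, each of which is safe for some pair in $\mathcal S$. In its *cost*, a singleton whose item satisfies $\mathbf x\le\mathbf w/2$ counts $1/2$, and any other nonempty group counts 1. Finally, let
$$H(S,T):=\begin{cases}W^{|S|-1}L^{|T|},&|S|\ge2,\\ L^{|T|+1},&|S|=1,\\ L^{|T|-1},&S=\emptyset,\ |T|\ge2,\\ \log L,&S=\emptyset,\ |T|=1,\\ 1,&S=T=\emptyset.\end{cases}$$

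**Proposition 1.** *Let $K\ge1$ and $\rho\ge K+(4m+1)\delta$. Suppose that every pattern of at least two large items has an $\mathcal S$-partition of cost at most $K$. Then*
$$B(\rho,W)=O\Big(\max_{(S,T)\in\mathcal S}H(S,T)\Big).$$
*If $\mathcal S=\{(\emptyset,\emptyset)\}$, a single finite family has ratio $\rho$ on the set of all items.*

**Proof.** We verify the conditions of Lemma 1 for the functions $g_f$, and then count these functions.

Since $f$ is non-decreasing and all roundings go upwards, $g_f\ge f$. If $G$ is $(S,T)$-safe with $(S,T)\in\mathcal S$, then
$$\sum_{i\in G}g_f(\mathbf x_i)\le\sum_{i\in G}f(R_{S,T}(\mathbf x_i))+|G|\eta\le1+|G|\eta.$$
If $\mathbf x\le\mathbf w/2$, then $R_{S,T}(\mathbf x)\le\mathbf w/2$, so $g_f(\mathbf x)\le1/2+\eta$. Also $g_f\le1$, which covers patterns with one item. Thus $g_f$ sums to at most $K+Q\eta\le K+\delta$ on every pattern of large items, and Lemma 1 gives the ratio $\rho$.

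The set $R_{S,T}(X_W)$ lies in a product of $m$ chains. Their sizes are $W+1$ for the coordinates in $S$, $O(L)$ for those in $T$, and $O(1)$ for the others. On this product, $\bar f$ is non-decreasing with values in $\{0,\eta,\dots,1\}$. It is therefore determined by $O(1)$ down-closed sets.

In a product of chains of sizes $n_1,\dots,n_m$, the binary logarithm of the number of down-closed sets is at most
$$\min\{(n_1+n_2)\,n_3\cdots n_m,\ \ n_2\cdots n_m\log_2(n_1+1)\}.$$
Indeed, each two-dimensional slice is described by a monotone lattice path, and each one-dimensional slice by a threshold.

List the coordinates of $S$ first and those of $T$ next. Use the first bound if $|S|\ge2$, or if $S=\emptyset$ and $|T|\ge2$, and use the second bound otherwise. This gives $O(H(S,T))$ bits for each of the at most $3^m$ pairs in $\mathcal S$.

The last assertion holds because $R_{\emptyset,\emptyset}$ has a finite range on all of $[0,1]^m$. □

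### 4.4. Partitioning the digraph of a pattern

The following lemma is the judicious partition theorem of Bollobás and Scott (1993). We include a proof because we need it with parallel edges.

**Lemma 3.** *Let $d,r\ge1$ be integers. The vertices of a loopless multigraph with fewer than $d\binom{r+1}2$ edges can be partitioned into at most $r$ classes, each spanning fewer than $d$ edges.*

**Proof.** We use induction on $r$, the case $r=1$ being trivial. For $r\ge2$, it suffices to find a set spanning fewer than $d$ edges whose complement spans fewer than $d\binom r2$.

Write $e(U)$ for the number of edges inside $U$, and $\deg_U(x)$ for the number of edges from $x$ to $U$. Choose a bipartition $(U,V)$ minimizing $(r-1)e(U)+e(V)$. Moving one vertex cannot decrease this quantity, so
$$\deg_V(x)\ge(r-1)\deg_U(x)\quad(x\in U),\qquad \deg_V(x)\le(r-1)\deg_U(x)\quad(x\in V).$$
Summing over $V$ shows that at least $2e(V)/(r-1)$ edges join $U$ and $V$. Hence $\frac{r+1}{r-1}e(V)<d\binom{r+1}2$, that is, $e(V)<d\binom r2$. If $e(U)<d$, the set $U$ is as required.

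Otherwise, take a minimal $U_0\subseteq U$ with $e(U_0)\ge d$, and delete one vertex to obtain $U_1$. Then $e(U_1)<d$. Every edge inside $U_0$ meets $U_1$, so $\sum_{x\in U_1}\deg_U(x)\ge d$. It follows that at least $(r-1)d$ edges join $U_1$ to $V$. In total, at least $rd$ edges meet $U_1$, and its complement spans fewer than $d\binom{r+1}2-rd=d\binom r2$ edges. □

For smaller families, we must also limit the number of arcs that leave a group.

**Lemma 4.** *Let $d\ge1$ and $h,k\ge2$ be integers such that*
$$m<d\binom s2+(k-s)h\qquad\text{for all }s\in[k].\tag{4}$$
*Then the vertices of a loopless digraph with $m$ arcs can be partitioned into at most $k-1$ groups with the following properties. Each group spans fewer than $d$ arcs, and each group that is not a singleton contains the tails of at most $2h-2$ arcs.*

**Proof.** Call a set *heavy* if it spans fewer than $d$ arcs and contains the tails of at least $h$ arcs of the original digraph. As long as the remaining vertices contain a heavy set, remove a minimal one and make it a group. If it is not a singleton, it is the union of two proper subsets. Neither is heavy, so the group contains at most $2h-2$ tails.

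Suppose that $j$ groups are removed. By (4) with $s=1$, we have $jh\le m<(k-1)h$, so $j\le k-2$. The remaining vertices span at most $m-jh$ arcs, which is less than $d\binom{k-j}2$ by (4). Lemma 3 splits them into at most $k-j-1$ groups, each spanning fewer than $d$ arcs. None of these is heavy, so each contains fewer than $h$ tails. □

## 5. Hard instances for small families

In the constructions of this section, sizes are written as integers, so the capacity is $W$. Coordinates that are not mentioned are zero, and $W$ is assumed to be large.

### 5.1. Isolated patterns

**Definition 3.** A *system of $M$ isolated $k$-patterns* consists of patterns $(\mathbf x_{1\tau},\dots,\mathbf x_{k\tau})$, indexed by $M$ labels $\tau$, such that:

1. every item exceeds half of the capacity in some coordinate;
2. two items with different labels never fit together.

We call $i$ the *type* of $\mathbf x_{i\tau}$.

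To cover families with real parameters, recall that the *pseudo-dimension* of $\mathcal F$ is the Vapnik–Chervonenkis dimension of the sets $\{(\mathbf x,y):f(\mathbf x)\ge y\}$, $f\in\mathcal F$.

**Lemma 5.** *Suppose that $X_W$ contains a system of $M$ isolated $k$-patterns, and that $\mathcal F$ has ratio $\rho<k$ on $X_W$. Then both $\log_2|\mathcal F|$ and the pseudo-dimension of $\mathcal F$ are $\Omega(M)$.*

**Proof.** We show that each function is good for only an exponentially small fraction of a set of test instances.

A test instance contains one item from each of the $M$ patterns, with demand 1. No two of its items fit together, and neither do two copies of one item. Hence $z_{CG}=M$.

Let $\gamma:=(1/\rho-1/k)/2$. Restrict the members of $\mathcal F$ to the $kM$ items and round their values down to multiples of $\gamma$. This gives a finite set $\mathcal F'$. For every test instance, some $f\in\mathcal F'$ satisfies
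$$z[f]\ge M/\rho-\gamma M=(1/k+\gamma)M.\tag{5}$$

Now choose the item of each pattern independently and uniformly. For a fixed $f\in\mathcal F'$, the value $z[f]$ is a sum of $M$ independent variables in $[0,1]$, each with mean at most $1/k$. By Hoeffding's (1963) inequality, (5) has probability at most $\exp(-2\gamma^2M)$. Therefore
$$|\mathcal F|\ge|\mathcal F'|\ge\exp(2\gamma^2M).$$

A member of $\mathcal F'$ is determined by $N:=kM\lceil1/\gamma\rceil$ comparisons of the form $f(\mathbf x)\ge j\gamma$. Let $p$ be the pseudo-dimension. If $p\le N$, Sauer's (1972) lemma gives $|\mathcal F'|\le\sum_{j\le p}\binom Nj$. Hence $p\ge1$ and $p\ln(eN/p)\ge2\gamma^2M$. Since $N=O(M)$, this forces $p=\Omega(M)$. □

### 5.2. Systems of polynomial size

The first construction gives each pair of types its own block of coordinates. For $D=2$, it is a variant of the equality gadget used by Doron-Arad et al. (2024).

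**Proposition 2.** *If $k,D\ge2$ and $m\ge D\binom k2$, then $X_W$ contains a system of $\Omega(W^{D-1})$ isolated $k$-patterns.*

**Proof.** Let $J:=\lfloor W/(2D)\rfloor$. For each label $\tau\in\{0,\dots,J-1\}^{D-1}$, define
$$\mathbf p(\tau):=\Big(\lfloor W/2\rfloor+1+\tau_1,\ \tau_2,\dots,\tau_{D-1},\ (D-1)J-\sum_l\tau_l\Big)\in\{0,\dots,W\}^D.$$
These vectors are distinct and have the same sum, so they are pairwise incomparable. Their first entry is above $W/2$, and their last entry is below $W/2$.

Reserve $D$ coordinates for each pair of types $i<j$. On these coordinates, $\mathbf x_{i\tau}$ equals $\mathbf p(\tau)$, the item $\mathbf x_{j\tau}$ equals $(W,\dots,W)-\mathbf p(\tau)$, and the other types are zero. The $k$ items with label $\tau$ then form a pattern.

Each type exceeds $W/2$ in a coordinate that does not depend on the label. In particular, two items of the same type never fit together. If $\mathbf x_{i\tau}$ and $\mathbf x_{j\tau'}$ fit together and $i<j$, then $\mathbf p(\tau)\le\mathbf p(\tau')$, so $\tau=\tau'$. □

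### 5.3. Systems of polylogarithmic size

With fewer coordinates, each coordinate must serve several pairs of types. We use items that almost fill a coordinate, an idea found in Chekuri and Khanna (2004) and Bansal et al. (2016). The label is encoded in the order of magnitude of the space left free.

**Proposition 3.** *Let $k\ge2$ and $a\ge1$, and let either $t=0$ or $2\le t\le\min\{k,a/2\}$. Suppose that $m\ge t(t-1)+(k-t)a$. Then $X_W$ contains a system of $M$ isolated $k$-patterns, where $M=\Omega(L^{2a-1})$ if $t=0$, and $M=\Omega((L/\log L)^{2a-1})$ otherwise.*

**Proof.** We define the labels, the roles of the coordinates and the sizes, and then prove isolation.

*Labels.* For an integer $J$ chosen below, the labels are the triples $\tau=(\mathbf p,\mathbf q,h)$ with $\mathbf p,\mathbf q\in\{0,\dots,J-1\}^{a-1}$ and $h\in\{0,\dots,J-1\}$. Thus $M=J^{2a-1}$. Number the labels by a bijection $\nu$ onto $\{0,\dots,M-1\}$.

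*Coordinates.* The types $i\le t$ are *low* and the others are *high*. Each low type owns $t-1$ coordinates and each high type owns $a$ coordinates, all these sets being disjoint. Some coordinates $c$ also receive one partner type and an offset $y_c(\tau)$:

- For each high $i$ and low $j$, two coordinates owned by $i$ have partner $j$. Their offsets are $\nu(\tau)$ and $M-1-\nu(\tau)$. This is possible because $2t\le a$.
- For each ordered pair of distinct low types $i,j$, one coordinate owned by $i$ has partner $j$ and offset $\nu(\tau)$.

The other owned coordinates have no partner and offset 0.

Put $A:=(a-1)(k+1)J$, and let $|\cdot|$ denote the sum of the entries. The coordinates owned by type $i$ receive the vector of exponents
$$\mathbf e_i(\tau):=\begin{cases}(\mathbf p+i\mathbf q,\ A+h-|\mathbf p+i\mathbf q|),&i\text{ high},\\ (A+h,0,\dots,0),&i\text{ low}.\end{cases}$$
Its entries are nonnegative integers with sum $A+h$.

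*Sizes.* Let $\lambda:=k$ if $t=0$, and $\lambda:=kM$ otherwise. Consider a coordinate with exponent $e$ and offset $y$ for the label $\tau$. Among the items with this label:

- the owner has size $W-\lambda^e(ky+k-1)$;
- the partner, if any, has size $\lambda^e(ky+1)$;
- every other type has size $\lambda^e$.

These sizes sum to $W$, and the owner leaves less than $\lambda^{e+1}$ free. Take the largest $J$ with $\lambda^{A+J}\le W/2$. Then $J=\Omega(L)$ if $t=0$, and $J=\Omega(L/\log L)$ otherwise. Every owner exceeds $W/2$, so two items of the same type never fit together.

*Isolation.* Suppose that $\mathbf x_{i\tau}$ and $\mathbf x_{j\tau'}$ fit together, with $i\ne j$. The coordinates owned by $i$ give $\mathbf e_i(\tau')\le\mathbf e_i(\tau)$, and those owned by $j$ give $\mathbf e_j(\tau)\le\mathbf e_j(\tau')$. Comparing sums yields $h=h'$. Hence both inequalities are equalities.

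If both types are high, then $\mathbf p+i\mathbf q=\mathbf p'+i\mathbf q'$ and $\mathbf p+j\mathbf q=\mathbf p'+j\mathbf q'$. It follows that $\tau=\tau'$.

Otherwise, assume by symmetry that $j$ is low. In a coordinate $c$ with owner $i$ and partner $j$, the exponents of $\tau$ and $\tau'$ agree. Thus $ky_c(\tau')+1\le ky_c(\tau)+k-1$, which gives $y_c(\tau')\le y_c(\tau)$. If $i$ is high, the two such coordinates yield $\nu(\tau')=\nu(\tau)$. If $i$ is low, we obtain $\nu(\tau')\le\nu(\tau)$, and the coordinate with owner $j$ and partner $i$ gives the reverse inequality. In both cases, $\tau=\tau'$. □

### 5.4. Instances for very short lists

**Proposition 4.** *A family with ratio $\rho<m+1/2$ on $X_W$ has $\Omega(L)$ members.*

**Proof.** We build $\Omega(L)$ instances such that each VP-DFF is good for only a bounded number of them.

Let $J$ be the largest integer with $(m+1)^{J+1}\le W/2$. For each label $\tau\in[J]$, define items of types $1,\dots,m+1$ as follows.

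- In a coordinate $c<m$, type $c$ has size $W-m(m+1)^\tau$, and each later type has size $(m+1)^\tau$.
- In coordinate $m$, type $m$ has size $s_\tau:=\lfloor W/2\rfloor+1+J-\tau$, and type $m+1$ has size $W-s_\tau$.

Each type $i\le m$ exceeds $W/2$ in coordinate $i$, and type $m+1$ exceeds $W/3$ in coordinate $m$. Items of distinct types form a pattern whenever their labels are non-increasing in the type. On the other hand, items of types $i<j$ with labels $\tau_i<\tau_j$ overfill coordinate $i$.

For $0\le r<\lfloor J/(m+1)\rfloor$, let the instance $E_r$ contain one item of each type $i$, with label $(m+1)r+i$. Its items are pairwise incompatible, so $\boldsymbol\pi=(1,\dots,1,1/2)$ is feasible in (1). Hence $z_{CG}\ge m+1/2$.

Put $\gamma:=(m+1/2)/\rho-1>0$, and suppose that a VP-DFF $f$ has $z[f]\ge1+\gamma$ on $E_{r_1},\dots,E_{r_N}$, where $r_1<\dots<r_N$. Place the item of type $i$ of $E_{r_j}$ in group $i+j$. Within a group, the labels decrease as the type increases. Each of the $N+m$ groups is therefore a pattern. This gives $N(1+\gamma)\le N+m$, so $N\le m/\gamma$. Since $J=\Omega(L)$, the claim follows. □

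## 6. Size and worst-case ratio of families of VP-DFFs

In each use of Proposition 1 below, we have $\rho>K$, and we choose $\delta$ with $(4m+1)\delta\le\rho-K$.

### 6.1. Ratios that need polynomially many bits

**Theorem 1.** *Fix an integer $k\ge2$ with $k(k-1)\le m$ and a ratio $\rho$ with $k-1<\rho<k$. Let $D:=\lfloor m/\binom k2\rfloor$. Then*
$$B(\rho,W)=\Omega(W^{D-1})\qquad\text{and}\qquad B(\rho,W)=O\big(W^{D-1}L^{m-D}\big).$$
*In particular, $B(\rho,W)=\Theta(W^{m-1})$ for $1<\rho<2$.*

**Proof.** Since $D\ge2$, the lower bound follows from Proposition 2 and Lemma 5.

For the upper bound, let $\mathcal S$ consist of the pairs $(S,[m]\setminus S)$ with $|S|=D$. The digraph of a pattern of large items has $m<(D+1)\binom k2$ arcs. By Lemma 3, its vertices split into at most $k-1$ groups, each spanning at most $D$ arcs.

For a group $G$, choose a set $S$ of $D$ coordinates that contains all the arcs inside $G$. Every other coordinate satisfies condition (b) or (c) of Lemma 2, so $G$ is $(S,[m]\setminus S)$-safe. Proposition 1 now applies with $K=k-1$. □

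### 6.2. Ratios that need polylogarithmically many bits

**Theorem 2.** *Fix an integer $k\ge2$ with $k\le m<k(k-1)$ and a ratio $\rho$ with $k-1<\rho<k$.*

1. *Let $t$ be the largest integer in $\{0,\dots,k-1\}$ with $t(2k-t-1)\le m$. Then $B(\rho,W)=O(L^{4t+2})$. If $t\ge2$, then also $B(\rho,W)=\Omega((L/\log L)^{4t-1})$.*
2. *Let $a:=\lfloor m/k\rfloor$. Then $B(\rho,W)=\Omega(L^{2a-1})$. If $m<(a+1)k-\binom{a+2}2$, then $B(\rho,W)=\Theta(L^{2a-1})$.*

**Proof.** The lower bounds follow from Lemma 5 and Proposition 3. For part 1, apply the proposition with $a=2t$, which uses $t(2k-t-1)$ coordinates. For part 2, apply it with $t=0$, which uses $ak$ coordinates.

For the upper bounds, we use Lemma 4. Given a group that is not a singleton, let $S$ be the set of arcs inside it, and let $T$ be the set of arcs leaving it. By Lemma 2, the group is $(S,T)$-safe. Whenever (4) holds, Proposition 1 therefore applies with $K=k-1$ and
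$$\mathcal S=\{(S,T):\ |S|<d,\ \ |S|+|T|\le2h-2\}.$$

For part 1, take $d=2$ and $h=2t+2$. Since $m<k(k-1)$, we have $t\le k-2$. By the maximality of $t$, every integer $s$ satisfies
$$s(s-1)+(k-s)h=(t+1)(2k-t-2)+(s-t-1)(s-t-2)>m.$$
Thus (4) holds, and $H(S,T)=O(L^{4t+2})$ on $\mathcal S$.

For part 2, take $d=1$ and $h=a+1$. Under the stated condition, every integer $s$ satisfies
$$\binom s2+(k-s)h=kh-\binom{h+1}2+\frac{(s-h)(s-h-1)}2>m.$$
Here $S=\emptyset$ and $|T|\le2a$, so $H(S,T)=O(L^{2a-1})$. □

### 6.3. Ratios above the dimension

**Theorem 3.** *For fixed $\rho$ with $m<\rho<m+1/2$, we have $B(\rho,W)=\Theta(\log L)$. For $\rho>m+1/2$, a single finite family has ratio $\rho$ on the set of all items.*

**Proof.** The lower bound is Proposition 4. By Proposition 1, it remains to find two partitions of every pattern of at least two large items. The first must have cost at most $m+1/2$ for $\mathcal S=\{(\emptyset,\emptyset)\}$. The second must have cost at most $m$ for $\mathcal S=\{(\emptyset,T):|T|\le1\}$.

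Let $U$ be the set of tails in the digraph of the pattern, and let $Z$ be the set of the other vertices. The group $Z$ is $(\emptyset,\emptyset)$-safe by Lemma 2(b). Each of its items is at most $\mathbf w/2$, because in every coordinate another item of the pattern is at least as large. If $|U|<m$ or $Z=\emptyset$, then $Z$ and the singletons of $U$ form a partition of cost at most $m$, which serves both purposes.

Assume now that $u(1),\dots,u(m)$ are distinct and $Z\ne\emptyset$. An item of $Z$ has size at least $\delta$ in some coordinate, say coordinate 1. Then $x_{u(1),1}\le1-\delta$. By Lemma 2, the group $(\{u(1)\}\cup Z)\setminus\{v(1)\}$ is $(\emptyset,\emptyset)$-safe. Make all other vertices singletons. The cost is at most $m$ if $v(1)\in U$, and at most $m+1/2$ if $v(1)\in Z$. This is the first partition.

For the second partition, only the case $v(1)\in Z$ remains. Lemma 2 gives the following.

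1. If $v(2)=u(1)$, then $\{u(2)\}\cup Z$ is $(\emptyset,\{2\})$-safe. Add the other $m-1$ tails as singletons.
2. Otherwise, $\{u(1),u(2)\}$ is $(\emptyset,\{2\})$-safe. Add the group $Z$, and add the other $m-2$ tails as singletons.

In both cases, the cost is at most $m$. □

### 6.4. Consequences

We now fix the size of the family and ask for the best ratio.

**Corollary 1.** *Fix a non-integer $\alpha>0$, and let $\kappa$ be the largest positive integer with*
$$(\lfloor\alpha\rfloor+2)\binom\kappa2\le m.$$
*As $W\to\infty$, the best ratio on $X_W$ of a family of at most $2^{W^\alpha}$ VP-DFFs tends to $\kappa$. For $\alpha<1$, every fixed ratio above $\kappa$ is already attained with $L^{O(1)}$ bits.*

**Proof.** No ratio is below 1. If $\kappa\ge2$, Theorem 1 with $k=\kappa$ shows that a fixed ratio below $\kappa$ needs $\Omega(W^{\lfloor\alpha\rfloor+1})$ bits.

For $k=\kappa+1$, we have $\lfloor m/\binom k2\rfloor\le\lfloor\alpha\rfloor+1$. Whichever of Theorems 1–3 applies, each fixed ratio in $(\kappa,\kappa+1/2)$ is attained with $W^{\lfloor\alpha\rfloor}L^{O(1)}=o(W^\alpha)$ bits. □

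The last corollary concerns families with a bounded number of integer or real parameters.

**Corollary 2.**

1. *Families of $W^{O(1)}$ VP-DFFs attain every fixed ratio above $\lceil m/2\rceil+1$ on $X_W$. For large $W$, they attain no fixed ratio below $\lfloor m/2\rfloor$.*
2. *The lower bounds of Theorems 1 and 2 also hold for the pseudo-dimension of any family with ratio $\rho$ on $X_W$. In particular, no family of finite pseudo-dimension has a ratio below $m$ on the set of all items.*

**Proof.** For the upper bound in part 1, take $k=\lceil m/2\rceil+2$, so that $m<2k-3$. If $k\le m$, use part 2 of Theorem 2 with $a=1$. If $k>m$, use Theorem 3.

The lower bound in part 1 is trivial for $m\le3$. For $m\ge4$, Proposition 3 with $k=\lfloor m/2\rfloor$, $a=2$ and $t=0$, together with Lemma 5, shows that $\Omega(L^3)$ bits are needed.

Part 2 holds because those lower bounds were all obtained from Lemma 5. For $k=m$, they tend to infinity with $W$. □

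The pseudo-dimension is finite whenever the relation $f_\theta(\mathbf x)\ge y$ is a fixed Boolean combination of polynomial inequalities in $\mathbf x$, $y$ and finitely many real parameters $\theta$ (Goldberg and Jerrum, 1995). No such family improves on the ratio $m$ of the coordinatewise bound, even if $\theta$ is optimized for each instance.

## 7. Conclusions

For every fixed dimension and every fixed non-integer ratio $\rho>1$, we determined the exponent of $W$ in the number of bits needed to index a family of VP-DFFs with that ratio. When this exponent is positive, both bounds come from the same extremal object, the complete multigraph with equal multiplicities. It supplies the hard instances, and the judicious partition theorem shows that no pattern is worse.

Some gaps remain. Theorem 1 leaves a polylogarithmic factor open for $k\ge3$, and Theorem 2 gives the exact power of $\log W$ only under the condition in its second part. We have not treated the threshold ratios $1,2,\dots,m$ and $m+1/2$ themselves. Finally, the hidden constants are large, and we make no claim about the practical cost of selecting a function of the form (3).
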